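# Near-Linear Horizon Bounds for AI Recommendations with Finite Approximate Human Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** An artificial intelligence (AI) platform that advises the operator of a partially observed system has to plan with an imperfect model of that operator. Dave, Bang, and Malikopoulos showed that an approximate human model (AHM) with prediction error $\varepsilon$ gives an optimality gap of order $\varepsilon\Gamma^2$, where $\Gamma$ is the effective horizon. This letter shows that the gap of the same strategy is $O(\varepsilon N\Gamma\log\Gamma)$ when the AHM has $N$ states and its predicted probabilities are bounded away from zero. The bound holds for every finite partially observed system, with no mixing or observability condition. For a class containing all fully observed systems and all systems with positive transition probabilities, the logarithm disappears. Examples show that both conditions on the AHM are needed, that the dependence on $N$ is optimal, and that the logarithm is necessary up to a factor $\log\log\Gamma$.

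**Index Terms—** Human-AI interaction, approximate human model, partial observation, performance bounds.

## I. Introduction

When an AI platform advises a driver or a machine operator, it influences the physical system only through that person's choices. The platform must therefore predict how its advice will be received. Such a cyber-physical-human system may run for a long time, and some mistakes, such as losing the operator's trust, cannot be undone. A performance guarantee has to say how small prediction errors accumulate over the whole interaction.

Adherence-aware models describe a human who accepts or rejects advice in a fully observed system [2], [3]. Dave, Bang, and Malikopoulos [1] allowed partial observations and general behavior, and introduced the AHM. Using approximate information states [4], they bounded the optimality gap by
$$4\varepsilon\Big(r^{\max}+\sum_{t=1}^T\gamma^t\big(\|\hat V\|_\infty+r^{\max}\big)\Big)$$
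[1, Theorem 2]. With $\Gamma=\sum_{t=0}^T\gamma^t$, the value $\|\hat V\|_\infty$ is typically of order $\Gamma$. The bound is then quadratic and is informative only for $\varepsilon\lesssim1/\Gamma$. Lobel and Parr [5] found the tight form of the underlying simulation lemma, which remains quadratic for small errors.

Two known routes lead to linear growth. The first requires a value function of bounded oscillation, as under the reachability and detectability conditions of [6]. This fails if trust can be lost permanently. The second uses relative errors. For finite, fully observed models, Solan [7] bounded the change in the normalized value by a multiple of the number of states times the relative error, uniformly in the discount factor (see [8] for Markov chains). This is the closest earlier result. It does not apply here, because the platform's state includes a belief that can take infinitely many values. For long-run values under partial observation, [9] gives a weak, qualitative continuity property. Limits on how much a finite memory can amplify a small bias [10], [11] do not apply either, since the platform's memory is unbounded.

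This letter considers AHMs with $N$ states whose predicted probabilities are at least $\eta$. Its contributions are (1) a gap of order $\varepsilon N\Gamma/\eta$, with explicit constants, for subrectangular systems (Theorem 1), (2) the main result, a gap of order $\varepsilon N\Gamma\log\Gamma$ for every finite system (Theorem 2), and (3) lower bounds for both (Theorems 3 and 4). For a fixed system and fixed $N$ and $\eta$, the tolerable prediction error thus rises from order $1/\Gamma$ to order $1/\log\Gamma$.

Section II describes the model. Section III proves the guarantees, Section IV tests their sharpness on two examples, and Section V closes with open points.

## II. Problem Formulation

The system has state $X_t\in\mathcal X$ and output $Y_t\in\mathcal Y$. At time $t$, the platform uses the history $H_t=(Y_{0:t},U_{0:t-1},A_{0:t-1})$ to recommend $A_t=g_t(H_t)\in\mathcal U$. The human then implements $U_t\in\mathcal U$. All three sets are finite, and the law of $(X_0,Y_0)$ is arbitrary. Given the past, the system moves according to the known matrices
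$$M_{uy}(x,x')=\mathsf P(X_{t+1}=x',Y_{t+1}=y\mid X_t=x,U_t=u).$$
These cover the state and observation equations of [1]. A *word* $w$ is a finite sequence of letters $(u,y)$, and $M_w$ is the corresponding matrix product.

Rewards $r(x,u)$ lie in $[0,1]$. For another range, multiply all bounds by its length. Let $\gamma\in(0,1]$, and set $\gamma_t=\gamma^t$ for $t\le T$ and $\gamma_t=0$ for $t>T$. The objective and the effective horizon are
$$J(\boldsymbol g)=\mathsf E^{\boldsymbol g}\sum_t\gamma_t\,r(X_t,U_t),\qquad \Gamma=\sum_t\gamma_t .$$

**Assumption 1.** Given $(H_t,A_t)$, the action $U_t$ is independent of $X_{0:t}$. Its law $\mu_t(\cdot\mid H_t,A_t)$ does not depend on the strategy.

Every human in [1] satisfies Assumption 1. Indeed, the probability of a path there is a product of one factor free of the internal states and one factor free of the system states.

Write $|\cdot|$ for the $\ell_1$ norm and treat beliefs as row vectors. Under Assumption 1, the belief $B_t=\mathsf P(X_t\mid H_t)$ is updated by $b\mapsto bM_{uy}/|bM_{uy}|$.

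**Definition 1.** An *AHM with error $\varepsilon$* consists of a state $\hat S_t\in\hat{\mathcal S}$ and a predictor $\hat\mu:\hat{\mathcal S}\times\mathcal U\to\Delta(\mathcal U)$. The state $\hat S_0$ is a function of $Y_0$, and $\hat S_{t+1}=\hat\psi(\hat S_t,A_t,U_t,Y_{t+1})$. At every possible history and for every $a\in\mathcal U$,
$$\delta^{\rm TV}\big(\mu_t(\cdot\mid H_t,a),\hat\mu(\cdot\mid\hat S_t,a)\big)\le\varepsilon .$$

This includes [1, Definition 1], where $\hat\psi$ does not use $U_t$. The platform solves the dynamic program (DP) with $V_t=0$ for $t>T$ and
$$Q_t(\hat s,b,a,u)=\gamma_t\sum_xb(x)r(x,u)+\sum_y|bM_{uy}|\,V_{t+1}\Big(\hat\psi(\hat s,a,u,y),\frac{bM_{uy}}{|bM_{uy}|}\Big),$$
$$V_t(\hat s,b)=\max_a\sum_u\hat\mu(u\mid\hat s,a)\,Q_t(\hat s,b,a,u).\tag{1}$$
Terms of probability zero are omitted throughout. This is the DP of [1], written as a maximization and discounted to time $0$. Let $\hat{\boldsymbol g}$ select a maximizer, with ties broken arbitrarily.

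**Problem 1.** Bound the optimality gap $G=\max_{\boldsymbol g}J(\boldsymbol g)-J(\hat{\boldsymbol g})$.

**Assumption 2.** The AHM has at most $N$ states, and $\hat\mu(u\mid\hat s,a)\ge\eta>0$ for all $u,\hat s,a$.

Assumption 2 is additional to the hypotheses of [1], and Section IV shows that neither part can be dropped. It can be checked on the platform's own model. It allows absorbing AHM states and does not limit the memory of the true human. The AHM in the numerical example of [1], which has eight states and a sigmoid output layer, satisfies it.

## III. Recommendation Guarantees

Subsection III-A bounds the gap by $\varepsilon$ times the expected total variation of the value along a trajectory. A martingale confined to $N$ levels has variation at most $N$ times its range, but our value is not confined in this way. We replace the levels by *anchors*, each of which is the lowest value over a class of comparable beliefs.

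Optimality makes these anchors sufficient. A platform holding the worst belief of a class could copy the current plan. Hence the value cannot rise above an anchor without a comparable expected fall below it. Subsections III-B and III-C make this precise.

### A. Reduction to the variation of the value

Besides the *nominal* DP (1), consider the *optimistic* DP. It maximizes over $a$ and also over all action laws $\nu$ within total variation distance $\varepsilon$ of $\hat\mu(\cdot\mid\hat s,a)$. In the nominal DP, only $\nu=\hat\mu(\cdot\mid\hat s,a)$ is allowed. We write $V^\circ$ and $V^+$ for the nominal and optimistic values, and $V$ for either.

**Lemma 1.** *For all $t,\hat s,b,b'$, we have $0\le V_t\le\Gamma\gamma_t$ and*
$$|V_t(\hat s,b)-V_t(\hat s,b')|\le\Gamma\gamma_t|b-b'|,\qquad|V_t(\hat s,b)-V_{t+1}(\hat s,b)|\le\gamma_t .$$

*Proof.* A plan assigns an allowed pair $(a,\nu)$ to each word. Started from $(\hat s,b)$ at time $t$, it earns $\sum_{i\ge0}\gamma_{t+i}\,bc_i$, where the vectors $c_i\in[0,1]^{\mathcal X}$ do not depend on $t$ or $b$. The value is the maximum over plans. The claims follow from $\sum_i\gamma_{t+i}\le\Gamma\gamma_t$ and $\sum_i|\gamma_{t+i}-\gamma_{t+i+1}|=\gamma_t$. ∎

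Suppose that $\varepsilon\le\eta/2$. A *greedy run* of either DP is a process in which $(A_t,\nu_t)$ is a maximizer at $(\hat S_t,B_t)$, but $U_t$ is drawn from a law $\tilde\nu_t$ within $\varepsilon$ of both $\nu_t$ and $\hat\mu(\cdot\mid\hat S_t,A_t)$. Here $A_t,\nu_t,\tilde\nu_t$ are functions of $H_t$, and all entries of $\nu_t$ and $\tilde\nu_t$ are at least $\eta/2$. We continue each run after time $T$ with $\nu_t=\tilde\nu_t=\hat\mu$.

A run has two *value processes*.

- The *public* process is $v_t=V_t(\hat S_t,B_t)$, with filtration $\mathcal F_t=\sigma(H_t)$.
- The *informed* process is $v_t=\alpha_t(X_t)$, with $\mathcal F_t=\sigma(H_t,X_{0:t})$. For $x\in\operatorname{supp}B_t$, the number $\alpha_t(x)$ is the expected discounted reward from time $t$ on, given $H_t$ and $X_t=x$, if actions are drawn from $\nu_t,\nu_{t+1},\dots$.

The greedy plan is optimal at $B_t$ and feasible at other beliefs. Therefore
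$$B_t\alpha_t=V_t(\hat S_t,B_t),\qquad b\alpha_t\le V_t(\hat S_t,b)\quad\text{if }\operatorname{supp}b\subseteq\operatorname{supp}B_t.\tag{2}$$

Write $\mathsf E_t$ for expectation in the run given $\mathcal F_t$. Both processes satisfy $v_t=\sum_u\nu_t(u)W_t(u)$, where
$$W_t(u)=\mathsf E_t[\gamma_tr(X_t,u)+v_{t+1}\mid U_t=u].$$
Define
$$\sigma_t=\max_uW_t(u)-\min_uW_t(u),\qquad d_t=\gamma_t+\varepsilon\sigma_t,$$
$$D=\sum_t\mathsf Ed_t,\qquad\mathcal V=\sum_t\mathsf E|v_{t+1}-v_t|.$$
Since $\delta^{\rm TV}(\nu_t,\tilde\nu_t)\le\varepsilon$,
$$\big|v_t-\mathsf E_t[\gamma_tr(X_t,U_t)+v_{t+1}]\big|\le\varepsilon\sigma_t,\qquad|\mathsf E_tv_{t+1}-v_t|\le d_t.\tag{3}$$

**Lemma 2.** *Let $K\ge1$. Suppose that, if $\varepsilon\le\eta/(4K)$, every greedy run has a value process with $\mathcal V\le KD$. Then $G\le12K\varepsilon\Gamma/\eta$.*

*Proof.* If $\varepsilon>\eta/(4K)$, the claim follows from $G\le\Gamma$. Otherwise, every action has probability at least $\eta/2$, so
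$$\sigma_t\le\gamma_t+(2/\eta)\,\mathsf E_t|v_{t+1}-v_t|.$$
Summing gives
$$D-\Gamma\le\varepsilon\Gamma+\frac{2K\varepsilon}\eta D\le\frac{3K\varepsilon\Gamma}\eta+\frac{D-\Gamma}2 .$$
By (3), the expected total reward of the run is thus within $D-\Gamma\le6K\varepsilon\Gamma/\eta$ of $\mathsf Ev_0=\mathsf EV_0(\hat S_0,B_0)$.

The nominal run that uses $\hat{\boldsymbol g}$ and $\tilde\nu_t=\mu_t$ earns $J(\hat{\boldsymbol g})$. An optimistic run with $\tilde\nu_t=\hat\mu$ earns at most $\mathsf EV_0^\circ$. Hence both $\mathsf EV_0^\circ-J(\hat{\boldsymbol g})$ and $\mathsf EV_0^+-\mathsf EV_0^\circ$ are at most $6K\varepsilon\Gamma/\eta$. Finally, $J(\boldsymbol g)\le\mathsf EV_0^+$ for every $\boldsymbol g$, because the optimistic DP may always choose $\mu_t$. ∎

An *anchor* from time $t_0$ is a sequence $m_t=\inf_{b\in\mathcal B}V_t(\hat s,b)$, $t\ge t_0$, where $\hat s$ is fixed and the set $\mathcal B$ is determined by $H_{t_0}$. We set $m_t=0$ if $\mathcal B$ is empty. Given an anchor, let
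$$Z_t=v_t-m_t,\qquad\ell_t=\mathsf E_t|Z_{t+1}|-|Z_t|+2d_t .$$
The next lemma is a discrete form of Tanaka's local time formula. Superscripts $\pm$ on $Z$ denote positive and negative parts.

**Lemma 3.** *For every anchor:*

*a) $\ell_t\ge\mathsf E_t|Z_{t+1}|-|\mathsf E_tZ_{t+1}|\ge0$, and $\sum_{t\ge t_0}\mathsf E\ell_t\le2D$.*

*b) If $t_0\le s\le t\le n$, then $\mathsf E_s|Z_t|\le\mathsf E_s|Z_n|+2\mathsf E_s\sum_{i=s}^{n-1}d_i$.*

*c) If $t_0\le s\le n$ and $Z_s\ge0$, then $2\mathsf E_sZ_n^-\le\mathsf E_s\sum_{i=s}^{n-1}\ell_i$.*

*Proof.* Lemma 1 and (3) give $|\mathsf E_tZ_{t+1}-Z_t|\le2d_t$. This yields the first claim in a) and, after summation, b). The sum in a) telescopes, with $Z_t=0$ for $t>T$. For c),
$$2\mathsf E_sZ_n^-=\mathsf E_s|Z_n|-\mathsf E_sZ_n\le\mathsf E_s|Z_n|-Z_s+2\mathsf E_s\sum_{i=s}^{n-1}d_i=\mathsf E_s\sum_{i=s}^{n-1}\ell_i .\qquad∎$$

### B. Subrectangular systems

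We first treat systems in which every $M_{uy}$ is subrectangular in the sense of Kaijser [12].

**Definition 2.** A system is *subrectangular* if, for each $(u,y)$, all nonzero rows of $M_{uy}$ have the same support. Let $q$ be the number of distinct supports that arise. Let $\kappa$ be the smallest positive entry after all nonzero rows are normalized to sum to one.

Every fully observed system is subrectangular, with $q\le|\mathcal X|$ and $\kappa=1$. Every system of [1] with positive state transition probabilities is also subrectangular, whatever its observation equation. This includes the machine example of [1].

**Theorem 1.** *Under Assumptions 1 and 2, every subrectangular system satisfies*
$$G\le\frac{84\,q}{\kappa^2}\cdot\frac{\varepsilon N\Gamma}{\eta}.$$

*Proof.* Use the informed process of a greedy run. For each of the $q$ supports $R$, let $\mathcal B_R$ be the set of beliefs with support $R$ whose entries on $R$ are at least $\kappa$. Any $b,b'\in\mathcal B_R$ satisfy $b\ge\kappa b'$. Each pair $j=(\hat s,R)$ defines an anchor $m^j$ from time $0$, with associated processes $Z^j$ and $\ell^j$.

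Fix $t\ge1$. Let $R=\operatorname{supp}B_t$ and $j(t)=(\hat S_t,R)$, and let $z=\alpha_t-m_t^{j(t)}$, a vector on $R$. Let $b'\in\mathcal B_R$ attain $m_t^{j(t)}$, and let $b''$ be the law of $X_t$ given $(\mathcal F_{t-1},H_t)$. Then $b''$ is a normalized row of $M_{U_{t-1}Y_t}$, and $B_t$ is a mixture of such rows, so both lie in $\mathcal B_R$.

By (2), $B_tz\ge0\ge b'z$. It follows that
$$b''z^-\ge\kappa b'z^-\ge\kappa b'z^+\ge\kappa^2b''z^+ .$$
The same argument with $B_t$ gives $b''z^+\ge\kappa^2b''z^-$. Hence
$$b''(z^++z^-)-|b''z|=2\min\{b''z^+,b''z^-\}\ge\kappa^2\,b''(z^++z^-).$$
The left side is the gap in Jensen's inequality for $|Z_t^{j(t)}|$, conditionally on $(\mathcal F_{t-1},H_t)$. The gaps of the other anchors are nonnegative. Averaging over $H_t$ and using Lemma 3a), we obtain
$$\kappa^2\,\mathsf E_{t-1}|Z_t^{j(t)}|\le\sum_j\ell^j_{t-1}.$$

Moreover,
$$\mathsf E_t|v_{t+1}-v_t|\le\mathsf E_t|Z^{j(t)}_{t+1}|+|Z_t^{j(t)}|+\gamma_t\le\ell_t^{j(t)}+2|Z_t^{j(t)}| .$$
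Sum over $t\ge1$, and bound the term $t=0$ by $\Gamma\le D$. Lemma 3a) gives
$$\mathcal V\le D+(1+2\kappa^{-2})\,2qND\le7qN\kappa^{-2}D.$$
Lemma 2 completes the proof. ∎

**Remark 1.** For fully observed systems, Theorem 1 is a finite-horizon counterpart of the estimate in [7]. Its new content is the partially observed case.

### C. Arbitrary finite systems

In a general system, the belief need not forget the past. We show that what it remembers settles exponentially fast and that the rest is forgotten exponentially fast. In this subsection, $C,c>0$ and $\rho\in(0,1)$ depend only on the matrices $M_{uy}$ and on $\eta$. They may change from line to line.

An *input rule* $\phi$ assigns to every word an action law with entries at least $\eta/2$. Let $\phi(w)$ be the product of the action probabilities along $w$. Starting from belief $b$, words of a given length have the law $\mathsf P_b^\phi(w)=\phi(w)|bM_w|$. Given $H_s$ in a greedy run, both $(\nu_t)_{t\ge s}$ and $(\tilde\nu_t)_{t\ge s}$ define input rules, extended arbitrarily to impossible words. For a signed row vector $\delta$, define the seminorm
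$$\|\delta\|_*=\sup_{\phi,n}\sum_{w\text{ of length }n}\phi(w)\,|\delta M_w\mathbf 1|\le|\delta| .$$

A *labelled belief* $\pi$ is a joint law of a fixed label $\theta\in\mathcal X$ and the current state. We write $p$ for its label marginal, $b$ for its state marginal, and $\beta^\theta$ for the state law given $\theta$. After a word $w$, the row $p(\theta)\beta^\theta$ becomes $p(\theta)\beta^\theta M_w/|bM_w|$. In Lemmas 4 and 5, a subscript $n$ denotes the update after $n$ letters. Set
$$\xi(\pi)=\sum_\theta p(\theta)\|\beta^\theta-b\|_*\le2 .$$
This bounds what can still be learned about the label. For every $\phi$ and every word length $n$,
$$\mathsf E^\phi_b|p_n-p|=\sum_\theta p(\theta)\,\big|\mathsf P^\phi_{\beta^\theta}-\mathsf P^\phi_b\big|\le\xi(\pi).\tag{4}$$

The next proof uses a second exterior power, a device familiar from filter stability [13].

**Lemma 4.** *For every labelled belief and input rule, $\mathsf E_b^\phi\,\xi(\pi_n)\le C\rho^n$.*

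*Proof.* The kernel of $\|\cdot\|_*$ is $\mathcal N=\{\delta:\delta M_w\mathbf 1=0\text{ for all }w\}$, which is invariant under every $M_{uy}$. Finitely many words determine $\mathcal N$. Since $\sum_yM_{uy}\mathbf 1=\mathbf 1$, so do the words of a single length $n_0\ge1$. Equivalence of norms on $E=\mathbb R^{\mathcal X}/\mathcal N$ gives, for all beliefs $\beta,\beta'$ and all $\phi$,
$$\|\beta-\beta'\|_*\le C\,|\mathsf P_\beta^\phi-\mathsf P_{\beta'}^\phi|\quad\text{on words of length }n_0.\tag{5}$$

Fix a norm on $\wedge^2E$. For beliefs, viewed as elements of $E$,
$$c\|\beta-\beta'\|_*\le\|\beta\wedge\beta'\|\le C\|\beta-\beta'\|_*.\tag{6}$$
The upper bound follows from $\beta\wedge\beta'=\beta\wedge(\beta'-\beta)$. For the lower bound, total mass is a linear functional on $E$, and contraction with it maps $\beta\wedge\beta'$ to $\beta'-\beta$.

Let $\Lambda_w$ be the operator norm of the map induced by $M_w$ on $\wedge^2E$, taken as zero if this space is trivial. Put
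$$a_n(\phi)=\sum_{w\text{ of length }n}\phi(w)\Lambda_w^{1/2},\qquad a_n=\sup_\phi a_n(\phi).$$
A continuation of an input rule is an input rule, so $a_{n+n'}(\phi)\le a_n(\phi)\,a_{n'}$.

Let $e_x$ be the point mass at $x$, and let $\beta_w^x$ be its update after $w$. On triples $(x,x',w)$ with $w$ of length $n$, define
$$\lambda_n=\phi(w)\sqrt{|e_xM_w|\,|e_{x'}M_w|},\qquad f=\|\beta_w^x-\beta_w^{x'}\|_* .$$
The total mass $|\lambda_n|$ is at most $|\mathcal X|^2$. Since the elements $e_x\wedge e_{x'}$ span $\wedge^2E$, (6) yields $a_n(\phi)\le C\sum\lambda_nf^{1/2}$. In particular, $a_n\le C$.

Any two laws satisfy $1-\sum\sqrt{\mathsf P\mathsf P'}\ge|\mathsf P-\mathsf P'|^2/8$. With (5), this gives
$$|\lambda_n|-|\lambda_{n+n_0}|\ge c\sum\lambda_nf^2 .$$
Thus, for every $\phi$ and integer $I\ge1$, some $n\in\{0,n_0,\dots,(I-1)n_0\}$ has $\sum\lambda_nf^2\le C/I$. For that $n$, Hölder's inequality gives $a_n(\phi)\le CI^{-1/4}$. Hence $a_{In_0}\le CI^{-1/4}$, which is at most $1/2$ for a large fixed $I$. Submultiplicativity now gives $a_n\le C\rho^n$.

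Finally, after a word $w$, (6) implies
$$\xi(\pi_n)\le\sum_{\theta,\theta'}p_n(\theta)p_n(\theta')\|\beta_n^\theta-\beta_n^{\theta'}\|_*\le\frac{C\Lambda_w}{|bM_w|^2}.$$
Since $\xi\le\sqrt{2\xi}$, we conclude that $\mathsf E_b^\phi\xi(\pi_n)\le Ca_n$. ∎

Draw an edge $x\to x'$ when some $M_{uy}(x,x')$ is positive. A state is *recurrent* if it lies in a closed communicating class of this graph. For $R\subseteq\mathcal X$, let $Rw$ be the set of states reachable from $R$ along $w$. A nonempty set of the form $\{\theta\}w$, with $\theta$ recurrent, is called *coherent*.

**Lemma 5.** *There is $c_0>0$, depending only on the system, such that the following hold for every input rule. Call a belief flat if its positive entries are at least $c_0$.*

*a) From any initial belief, $X_n$ is recurrent with probability at least $1-C\rho^n$.*

*b) If $\beta$ has coherent support, then one of $\beta_0,\dots,\beta_n$ is flat with $\mathsf P_\beta^\phi$-probability at least $1-C\rho^n$.*

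*c) If $\beta$ and $\beta'$ have the same coherent support, then $\mathsf E_\beta^\phi|\beta_n-\beta_n'|\le C\rho^n$.*

*Proof.* From any state, a path of length at most $|\mathcal X|$ leads to a closed class. Its conditional probability is bounded below, which proves a).

Next, let $R$ be a coherent subset of a closed class $\mathcal C$, and let $x_1\in R$. We construct a word $w$ such that
$$\{x_1\}w=Rw\ne\emptyset,\qquad\{x\}w\in\{\emptyset,Rw\}\quad\text{for all }x\in R.\tag{7}$$
Choose $x^*\in\mathcal C$ and $w^*$ so that $R^*=\{x^*\}w^*$ has maximal size. If $R'\subseteq\mathcal C$ is coherent and $x'\in R'$, choose $w'$ with $x^*\in\{x'\}w'$. Then
$$R^*\subseteq\{x'\}w'w^*\subseteq R'w'w^*,$$
and maximality forces equality.

Start with the empty word and process the elements $x$ of $R$, beginning with $x_1$. If the current word $w$ has $\{x\}w\neq\emptyset$, take $R'=Rw$ and $x'\in\{x\}w$, and append $w'w^*$. Each of the properties $\{x\}w=Rw$ and $\{x\}w=\emptyset$ survives further appending, so the final word satisfies (7). By appending letters that keep $Rw$ nonempty, we may give these words a common length $n_1\ge1$ for all pairs $(R,x_1)$.

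Let $c_0$ be the smallest positive entry of any $M_w$ of length $n_1$. Divide time into blocks of this length. A block *succeeds* if it equals the word (7) chosen for the support and a most likely state of the current update of $\beta$. Each block succeeds with conditional probability at least $c=c_0(\eta/2)^{n_1}/|\mathcal X|$. After a success, the belief is a mixture of normalized rows with common support and entries at least $c_0$. It is therefore flat, and b) follows.

For c), condition on the whole word of length $n$. The hidden path is then a Markov chain whose kernels do not depend on the initial belief. Its final law is $\beta_n$ or $\beta_n'$. Across a block with matrix $M$, the kernel is $M(x,x')h(x')/(Mh)(x)$, where $h$ is the likelihood of the remaining letters.

In a successful block, any two nonzero rows of $M$ indexed by the current support dominate each other up to the factor $c_0$. The corresponding kernel rows do so up to $c_0^2$. Each success therefore contracts the distance between the two laws by $1-c_0^2$, and no step increases it. Thus $\mathsf E_\beta^\phi|\beta_n-\beta_n'|\le2(1-cc_0^2)^{\lfloor n/n_1\rfloor}$. ∎

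We now build anchors for the public process of a greedy run. Fix constants $C_0$ and $\rho$ valid in Lemmas 4 and 5. Let $\zeta=1/(2|\mathcal X|\Gamma)$, and let $k\ge1$ be the least integer with
$$(k+1)C_0\rho^k\le\zeta^2.$$
Then $k\le C\log(2\Gamma)$.

Use $X_k$ as the label. For $t\ge k$, let $\pi_t$ be the law of $(X_k,X_t)$ given $H_t$, with components $p_t$ and $\beta_t^\theta$. Let $\bar p=p_{2k}$, and let $\theta^*$ maximize $\bar p$. Call a labelled belief *good* if:

1. $\xi(\pi)\le\zeta$;
2. $|p-\bar p|\le\zeta$;
3. the labels $\theta$ for which $\beta^\theta$ does not have coherent support have total mass at most $\zeta$;
4. $p(\theta^*)>0$ and $\beta^{\theta^*}$ is flat.

Condition 2 implies $p(\theta^*)\ge1/(2|\mathcal X|)$. The *type* of $\pi$ is its support in $\mathcal X\times\mathcal X$. For each pair $j$ consisting of an AHM state $\hat s$ and a type, define an anchor from time $2k$ by
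$$m_t^j=\inf\{V_t(\hat s,b):b\text{ is the state marginal of a good }\pi\text{ of that type}\}.$$
There are at most $2^{|\mathcal X|^2}N$ anchors.

**Lemma 6.** *For each $t\ge3k$, with probability at least $1-4\zeta$, some $\pi_s$ with $t-k\le s\le t$ is good.*

*Proof.* For $s\ge2k$, each quantity in conditions 1–3 has expectation at most $C_0\rho^k$. For the first, use Lemma 4 from time $k$. For the second, (4) gives $\mathsf E|p_s-\bar p|\le\mathsf E\xi(\pi_{2k})$. For the third, recurrent labels have coherent supports, so Lemma 5a) applies. By Markov's inequality and a union bound, conditions 1–3 hold throughout $[t-k,t]$ except with probability $3\zeta$.

Let $F$ be the event that condition 4 fails throughout $[t-k,t]$. It is determined by $H_t$. Given $H_{t-k}$ and $X_k=\theta^*$, the subsequent letters are generated from the belief $\beta_{t-k}^{\theta^*}$. Lemma 5a) and b) therefore give
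$$\mathsf E[\mathbf 1_Fp_t(\theta^*)]=\mathsf P(F,X_k=\theta^*)\le2C_0\rho^k\le\zeta^2 .$$
Hence $F$ and condition 2 at time $t$ occur together with probability at most $2|\mathcal X|\zeta^2\le\zeta$. ∎

The next lemma carries out the plan-copying argument.

**Lemma 7.** *Let $\varepsilon\le\eta/(4k)$, $s\ge2k$, and $s+k\le n\le s+2k$. Suppose that $\pi_s$ is good, and let $j$ consist of $\hat S_s$ and the type of $\pi_s$. Then*
$$\mathsf E_s|Z_n^j|\le C\,\mathsf E_s\sum_{i=s}^{n-1}\ell_i^j+Ck\gamma_s .$$

*Proof.* We may assume $s\le T$, and we omit the index $j$. Choose a good $\pi'$ of the same type whose state marginal satisfies $V_s(\hat S_s,b')\le m_s+\gamma_s$.

Consider two laws for the next $n-s$ letters. The first is the law in the run, with initial belief $B_s$ and input rule $\tilde\nu$. The second, with expectation $\mathsf E'$, has initial belief $b'$ and input rule $\nu$. Since the types agree, the same words are possible under both. We regard the variables of the run, and the update $\pi'_n$ of $\pi'$, as functions of this word.

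*Step 1: the laws are comparable.* By (4) and conditions 1 and 2, replacing $B_s$ by $\beta_s^{\theta^*}$ and $b'$ by $\beta'^{\theta^*}$ changes each law by at most $2|\mathcal X|\zeta$. The two new beliefs are flat and have equal supports. The likelihood ratio of the resulting laws, in either direction, is therefore at most $c_0^{-1}(1+2\varepsilon/\eta)^{2k}\le e/c_0$. For every function $f$ of the word with values in $[0,1]$, it follows that
$$\mathsf E'f\le C(\mathsf E_sf+\zeta),\qquad\mathsf E_sf\le C(\mathsf E'f+\zeta).\tag{8}$$

*Step 2: the beliefs merge.* We have
$$|b'_n-B_n|\le|p'_n-p'|+|p'-p_s|+|p_s-p_n|+\sum_\theta p_n(\theta)|\beta_n^\theta-\beta_n'^\theta| .$$
By (4), the first term has $\mathsf E'$-mean at most $\zeta$, and the third has $\mathsf E_s$-mean at most $\zeta$. The second is at most $2\zeta$. By condition 3 and Lemma 5c), the $\mathsf E_s$-mean of the last term is
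$$\sum_\theta p_s(\theta)\,\mathsf E^{\tilde\nu}_{\beta_s^\theta}|\beta_n^\theta-\beta_n'^\theta|\le2\zeta+C_0\rho^k\le3\zeta .$$
Applying (8) to the last two terms yields $\mathsf E'|b'_n-B_n|\le C\zeta$.

*Step 3: copying the plan.* Starting from $(\hat S_s,b')$, choose the same pairs $(A_i,\nu_i)$ as the run does on each word. The AHM states then coincide, so this plan is allowed. Since rewards are nonnegative, the DP and Lemma 1 give
$$m_s+\gamma_s\ge V_s(\hat S_s,b')\ge\mathsf E'V_n(\hat S_n,b'_n)\ge\mathsf E'v_n-C\zeta\Gamma\gamma_s .$$
As $\zeta\Gamma\le1$ and $|m_s-m_n|\le2k\gamma_s$, we obtain
$$\mathsf E'Z_n^+\le\mathsf E'Z_n^-+Ck\gamma_s.$$
Now apply (8) to $Z_n^\pm/(\Gamma\gamma_s)\in[0,1]$. This gives $\mathsf E_sZ_n^+\le C\,\mathsf E_sZ_n^-+Ck\gamma_s$. Finally, $Z_s\ge0$ because $\pi_s$ is itself good, so Lemma 3c) completes the proof. ∎

These lemmas yield the main result.

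**Theorem 2.** *For every finite system and every $\eta>0$, there is a constant $C$, depending only on the matrices $M_{uy}$ and on $\eta$, such that under Assumptions 1 and 2,*
$$G\le C\,\varepsilon N\,\Gamma\log(2\Gamma).$$

*Proof.* Take a greedy run with $\varepsilon\le\eta/(4k)$. Fix $t\ge3k$ and set $n=t+k$. The event that $s$ is the first good time in $[t-k,t]$ is determined by $H_s$. On this event, take the anchor $j$ of Lemma 7 and write
$$|v_{t+1}-v_t|\le|Z^j_{t+1}|+|Z^j_t|+\gamma_t .$$
Bound the conditional means of the first two terms by Lemma 3b) and Lemma 7. By Lemma 6, the event that there is no good time contributes at most $4\zeta\Gamma\gamma_t\le2\gamma_t$. Since every $\ell_i^j$ is nonnegative, summing over these disjoint events gives
$$\mathsf E|v_{t+1}-v_t|\le C\sum_{i=t-k}^{t+k-1}\mathsf E\Big[d_i+\sum_j\ell_i^j\Big]+Ck\gamma_{t-k}.$$

Sum over $t\ge3k$. Each index $i$ occurs at most $2k$ times, and Lemma 3a) bounds the total for each anchor by $2D$. The first $3k$ terms of $\mathcal V$ contribute at most $3k\Gamma\le3kD$. Thus $\mathcal V\le C_1kND$, where $C_1\ge1$ depends only on the system and $\eta$. Lemma 2 applies with $K=C_1kN\ge k$, and $k\le C\log(2\Gamma)$. ∎

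**Remark 2.** Without a bound on $N$, a standard argument gives $G\le2\varepsilon\Gamma\sqrt{\Gamma/\eta}$. The one-step relative entropy is at most $\sum_u(\mu_t-\hat\mu)^2/\eta\le2\varepsilon^2/\eta$. By the chain rule and Pinsker's inequality, the true and nominal expected rewards of any strategy at time $t$ differ by at most $\varepsilon\sqrt{(t+1)/\eta}$. Since $\sum_t\gamma_t(t+1)\le\Gamma^2$, we have $\sum_t\gamma_t\sqrt{t+1}\le\Gamma^{3/2}$. Apply this to $\hat{\boldsymbol g}$ and to an optimal strategy.

## IV. Analytical Examples

Both examples fit the model of [1]. Their AHMs are updated from recommendations and outputs alone. The last output can be stored in the system state, and a random response can be represented by a finite seed in the human's internal state.

The first example is a trust counter, modeled on the saturating counters of finite-memory hypothesis testing [10].

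**Theorem 3.** *There is a fully observed three-state system with the following property. For all $N\ge3$, $\varepsilon>0$, and $1/\Gamma\le\eta\le1/4$, some AHM satisfying Assumption 2 has error $\varepsilon$ for each of two humans, and every strategy, even a randomized one, has gap at least*
$$\frac\Gamma{88}\min\Big\{1,\ \frac{\varepsilon N}\eta,\ \varepsilon\sqrt{\frac\Gamma\eta}\Big\}$$
*for one of them.*

*Proof.* Let $\mathcal U=\{-1,0,1\}$, $X_0=Y_0=0$, $X_{t+1}=Y_{t+1}=U_t$, and $r=(1+u)/2$. Put
$$L=\min\big\{\lfloor(N-1)/2\rfloor,\lfloor\sqrt{\eta\Gamma}\rfloor\big\}\ge\tfrac14\min\{N,\sqrt{\eta\Gamma}\}.$$
The AHM state is the sum of the outputs, stopped at the first time $\tau$ at which it reaches $\pm L$. The prediction is $(\eta,1-2\eta,\eta)$ before $\tau$, $(\frac14,\frac14,\frac12)$ at $L$, and $(\frac12,\frac14,\frac14)$ at $-L$.

Let $x=\min\{1,\varepsilon/\eta\}$. Before $\tau$, the humans use either the upward law $(\eta-\eta x,1-2\eta,\eta+\eta x)$ or its reflection. The first human uses the upward law exactly when $A_0=1$, and the second exactly when $A_0\ne1$. From time $\tau$ on, both agree with the AHM.

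By symmetry, the two possible returns are $\Gamma/2\pm z$ for some $z\ge0$. Every strategy triggers the reflected law with probability at least $1/2$ for one of the humans, and so loses at least $z$.

Under the upward law, reflecting paths shows that, given $\tau$, the probabilities of stopping at $L$ and at $-L$ differ by
$$\vartheta=\frac{(1+x)^L-(1-x)^L}{(1+x)^L+(1-x)^L}\in[\tanh(Lx),\,Lx].$$
Wald's identity gives $2\eta x\,\mathsf E\tau=L\vartheta$, so $\mathsf E\tau\le L^2/(2\eta)\le\Gamma/2$. The mean reward is at least $\frac12$ before $\tau$ and equals $\frac12\pm\frac18$ afterwards. Therefore
$$z\ge\frac\vartheta8\sum_t\gamma_t\mathsf P(\tau\le t)\ge\frac\vartheta8(\Gamma-\mathsf E\tau)\ge\frac\Gamma{22}\min\{1,L\varepsilon/\eta\}.$$
The lower bound on $L$ completes the proof. ∎

For this system, Theorem 3 matches the minimum of Theorem 1, Remark 2, and $G\le\Gamma$ up to an absolute constant. Taking $\eta=1/\Gamma$ restores quadratic growth, and letting $N$ grow gives order $\varepsilon\Gamma^{3/2}$. Both parts of Assumption 2 are therefore needed.

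The second example shows that the linear bound of Theorem 1 cannot hold for every partially observed system. In it, the platform waits for a rare run of outputs that the true human makes much rarer.

**Theorem 4.** *There are a fixed system and a fixed AHM, with $N=3$ and $\eta=1/4$, such that for arbitrarily large $\Gamma$ some human with error $\varepsilon=\Theta(\log\log\Gamma/\log\Gamma)$ gives $G\ge\Gamma/20$. In particular,*
$$G\ge c\,\varepsilon\,\Gamma\,\frac{\log\Gamma}{\log\log\Gamma}$$
*for an absolute constant $c>0$.*

*Proof.* The system has states *lo* and *hi* and starts at *lo*. The actions are $0$ and $1$, and $r=u$.

- Action $0$ outputs the current state and moves to *lo*.
- Action $1$ at *lo* outputs *go* and moves to a uniformly random state.
- Action $1$ at *hi* either outputs *go* and stays, or outputs *stop* and moves to *lo*, each with probability $1/2$.

Every output other than *go* thus resets the system. After a reset, $l$ uses of action $1$ give $l$ outputs *go* with probability $(l+1)2^{-l}$. The belief on *hi* is then $l/(l+1)$. Call $l$ the streak.

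The AHM starts in the state *wait*. If recommendation $1$ is followed by the output *hi*, it moves to *win*. If recommendation $1$ is followed by *lo*, it moves to *lose*. These two states are absorbing, and there are no other transitions. The predicted probability of action $1$ is $3/4$ at *win* and $1/2$ elsewhere.

Let $L$ be large, and set $\gamma=1$, $\Gamma=8L^24^L$, and $\varepsilon=2\ln L/L$. The true human agrees with the AHM, except that action $1$ has probability $1/2-\varepsilon$ at *wait*.

Consider the nominal model after a reset, and the plan that recommends $1$ exactly at streak $L$. A cycle between resets has mean length at most $2$. It leaves *wait* with probability $(L+1)4^{-L}/2\ge4^{-L}$. The plan therefore leaves *wait* in expected time at most $2\cdot4^L$. It wins with probability $L/(L+1)$, independently of that time. With $n\ge\Gamma/2$ steps remaining, its reward exceeds $n/2$ by at least
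$$\frac14\cdot\frac L{L+1}\,(n-2\cdot4^L)>\frac n4\cdot\frac{L-1}L .$$

The two recommendations have different effects only if action $0$ follows. In that case, recommendation $0$ resets the system and remains at *wait*. Recommendation $1$ at streak $l$ instead earns the excess $\frac n4\cdot\frac l{l+1}$. Hence, at *wait* and at times $t<\Gamma/2$, the strategy $\hat{\boldsymbol g}$ never recommends $1$ with a streak below $L$.

For the true human, the probability of reaching streak $L$ at *wait* before time $\Gamma/2$ is at most
$$\frac\Gamma2(L+1)4^{-L}(1-2\varepsilon)^L\le8L^3e^{-2\varepsilon L}=\frac8L .$$
It follows that $J(\hat{\boldsymbol g})\le5\Gamma/8+\Gamma/L$.

Recommending $1$ exactly at streak $3$ wins with probability $3/4$ after a bounded expected time. This strategy earns at least $11\Gamma/16-O(1)$. The difference exceeds $\Gamma/20$ for large $L$. The comparisons are strict, so they also hold for $\gamma$ slightly below $1$. ∎

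## V. Concluding Remarks

For a finite AHM with predictions bounded away from zero, this letter reduced the optimality gap of [1] from quadratic to nearly linear in the effective horizon. The result uses the same recommendation strategy and covers every finite partially observed system.

Three points remain open. The constant in Theorem 2 is not explicit and may be large. Theorems 2 and 4 differ by a factor $\log\log\Gamma$. Finally, Theorem 4 concerns the strategy computed from (1), so a more cautious strategy might avoid the logarithm.

## References

[1] A. Dave, H. Bang, and A. A. Malikopoulos, "A framework for effective AI recommendations in cyber-physical-human systems," arXiv:2403.05715, 2024.

[2] J. Grand-Clément and J. Pauphilet, "The best decisions are not the best advice: Making adherence-aware recommendations," arXiv:2209.01874, 2022.

[3] G. Chen, X. Li, C. Sun, and H. Wang, "Learning to make adherence-aware advice," arXiv:2310.00817, 2023.

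[4] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] S. Lobel and R. Parr, "An optimal tightness bound for the simulation lemma," arXiv:2406.16249, 2024.

[6] L. K. Platzman, "Optimal infinite-horizon undiscounted control of finite probabilistic systems," *SIAM J. Control Optim.*, vol. 18, 1980.

[7] E. Solan, "Continuity of the value of competitive Markov decision processes," *J. Theoret. Probab.*, vol. 16, 2003.

[8] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[9] K. Chatterjee, R. Saona, and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Math. Oper. Res.*, vol. 47, 2022.

[10] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

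[11] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," in *Proc. IEEE FOCS*, 2010.

[12] T. Kaijser, "A limit theorem for partially observed Markov chains," *Ann. Probab.*, vol. 3, 1975.

[13] R. Atar and O. Zeitouni, "Lyapunov exponents for finite state nonlinear filtering," *SIAM J. Control Optim.*, vol. 35, 1997.
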